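# Sharp Worst-Case Conditions for Recovering a Decomposable Gaussian Graph by Structural BIC

Claude

*Autonomous unpublished manuscript*

## Abstract

The structural Bayesian information criterion (SBIC) selects a Gaussian graphical model on $p$ variables from $n$ observations with the help of a prior graph. We bound its error probability in finite samples, assuming that the true graph is decomposable and that the smallest eigenvalue of the correlation matrix is bounded below. The competitors are all graphs, decomposable or not, with degree up to a small multiple of $n$, and $p$ may be exponential in $n$.

SBIC charges one price for edges inside the prior graph and another for edges outside it. Suppose that each price diverges, is $O(\log np)$, and exceeds $2+\delta$ times the logarithm of the number of non-edges to which it applies. Then a sample size of order $(\theta^{-2}+w/\theta)\log(np)$ suffices for consistency. Here $\theta$ is the smallest nonzero partial correlation in absolute value, and $w$ bounds the number of triangles on a true edge and of false prior edges at a vertex. In the worst case the constant 2 cannot be lowered and neither term in the sample size can be dropped. We also determine the worst-case range of valid temperatures and the gain from a small prior graph.

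## 1. Introduction

Association networks in molecular biology are usually estimated from few samples, and pathway databases often suggest in advance where the edges lie. Zhou et al. [19] proposed SBIC to use such a prior graph in the selection of a Gaussian graphical model. Their consistency theorem assumes a decomposable true graph, an eigenvalue condition and $p=O(n^\kappa)$ with $\kappa<1$. Its condition on the temperature further restricts $\kappa$ to be below $1/4$ (see Section 4.2), and the theorem shows no advantage from the prior graph.

The closest earlier result concerns the extended BIC (EBIC) of Chen and Chen [3], which is SBIC with an empty prior graph. Foygel and Drton [5] proved its consistency among decomposable graphs with at most $q$ edges, when $n$ dominates $(p+2q)\log p$ divided by the squared signal. They used the distribution theory of Porteous [14], which requires both compared graphs to be decomposable. Gao et al. [6] treated a bounded number of true edges. Jog and Loh [9] analyzed likelihood scores with a sample size of order at least $(p+q)\log p$. On the Bayesian side, Niu et al. [13] and Lee and Cao [11] proved selection consistency among decomposable graphs. The latter allow $p\gg n$, with at most order $(n/\log p)^{1/3}$ edges.

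Other procedures have guarantees in terms of the maximum degree $d$ and do not need decomposability. Ravikumar et al. [15] require order $(d^2+\theta^{-2})\log p$ observations under an irrepresentability condition. Misra et al. [12] require order $d\theta^{-2}\log p$ with no eigenvalue condition. As for external information, Jewson et al. [8] use it to set penalties in graphical models. Rognon-Vael et al. [16] quantify its benefit for blockwise $\ell_0$ penalties in linear regression, and our price threshold is the graphical counterpart of theirs.

In this paper we keep the decomposability and eigenvalue assumptions of [5, 19] and determine what the criterion needs under them in the worst case. The total number of edges disappears from the sample size, and the competitors may be non-decomposable with degree proportional to $n$. The sample size contains a term $w/\theta$, which is unavoidable for this criterion because a rank-one change of the precision matrix can erase half of a clique. The main tool is an exponential inequality for the likelihood ratio of a possibly non-decomposable graph against the true one (Proposition 1 in Appendix A).

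Section 2 reviews SBIC. Section 3 states the main theorem and its converse, and Section 4 gives their consequences. Section 5 concludes. The proofs are in Appendices A–C.

## 2. Gaussian Graphical Model and SBIC

### 2.1. A brief review of SBIC

We observe $n$ independent vectors from $N(0,\Sigma_0)$ in dimension $p\ge2$, with empirical covariance matrix $S$. The true graph $G_0=(V,E_0)$ is the off-diagonal support of $\Omega_0=\Sigma_0^{-1}$. For an edge set $E$, let $\mathcal P(E)$ be the set of positive definite matrices whose off-diagonal entries vanish outside $E$. Put

$$l_n(\Omega)=\frac n2\{\log\det\Omega-\operatorname{tr}(S\Omega)\},\qquad l_n(E)=\sup_{\Omega\in\mathcal P(E)}l_n(\Omega).$$

Given a nonrandom prior edge set $\tilde E$, the criterion of [19] is

$$\mathrm{SBIC}(E)=-2l_n(E)+|E|\log n+|\tilde E\setminus E|\frac{\log p}{T_1}+|E\setminus\tilde E|\frac{\log p}{T_2}.\tag{1}$$

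Their consistency theorem treats a single temperature $T_1=T_2=T$.

### 2.2. SBIC as a pair of edge prices

Say that a pair of vertices has class 1 if it lies in $\tilde E$, and class 2 otherwise. Up to an additive constant, (1) equals

$$-2l_n(E)+\lambda(E),\qquad \lambda(E)=\lambda_1|E\cap\tilde E|+\lambda_2|E\setminus\tilde E|,\tag{2}$$

with prices $\lambda_1=\log n-(\log p)/T_1$ and $\lambda_2=\log n+(\log p)/T_2$. We study (2) for arbitrary real prices $\lambda_1\le\lambda_2$. This covers all positive temperatures, as well as BIC and EBIC.

## 3. Consistency of SBIC

Let class $k$ contain $s_k$ edges and $N_k$ non-edges of $G_0$, so that $N_1$ counts the false prior edges. Let $\theta_k$ be the smallest absolute partial correlation on a true edge of class $k$. Conditions and terms involving $\theta_k$ are omitted when $s_k=0$.

Write $d$ for the maximum degree of $G_0$ and $\mathcal M_D$ for the set of all graphs of maximum degree at most $D$. Let $\mathcal S$ be the event that $E_0$ is the unique minimizer of (2) over $\mathcal M_D$. We use the following assumptions.

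**Assumption 1.** $G_0$ is decomposable. The integer $w\ge2$ is such that adjacent vertices of $G_0$ have at most $w-2$ common neighbors, and each vertex meets at most $w$ edges of $\tilde E\setminus E_0$.

**Assumption 2.** The smallest eigenvalue of the true correlation matrix is at least $1/K$.

**Assumption 3.** $d\le D\le c_0n$ and $(d+w)\log(np)\le c_0n$.

**Assumption 4.** $\lambda_k\le c_0n\psi_k$ for $k=1,2$, where $\psi_k=\min(\theta_k^2,\theta_k/w)$.

**Theorem 1.** For every $K\ge1$ and $\epsilon\in(0,1)$ there are positive constants $c_0,c,C$, depending only on $K$ and $\epsilon$, such that under Assumptions 1–4,

$$\Pr(\mathcal S^c)\le C\sum_{k=1}^2\Big\{N_ke^{-(1-\epsilon)\lambda_k/2}+s_ke^{-cn\psi_k}\Big\}+Ce^{-cn/w}.\tag{3}$$

*Remarks.* (i) The choice $w=p$ is always allowed in Assumption 1. For a forest with no false prior edges we may take $w=2$, whatever its degrees. (ii) Assumption 2 follows from the condition $\max_i(\Sigma_0)_{ii}\,\lambda_{\max}(\Omega_0)\le K$ of [5, 19]. (iii) On $\mathcal S$, the criterion selects $E_0$ from every model pool in $\mathcal M_D$ that contains it, including data-driven pools. (iv) An unknown mean is handled by centering, which replaces $n$ by $n-1$ and multiplies the prices by $(n-1)/n$.

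The next theorem shows that the price threshold, Assumption 4, the order of $D$ and decomposability are each needed.

**Theorem 2.** In (a) and (b), let $G_0$ be decomposable and $d<D<n$.

(a) Suppose that $N'$ non-edges of class $k$ each join two components of $G_0$, and no two of them join the same two components. If $N'\to\infty$ and $\lambda_k\le(2-\delta)\log N'$ for a fixed $\delta\in(0,2)$, then $\Pr(\mathcal S)\to0$.

(b) Let $w\ge2$ be a power of two, $n\ge4w$ and $0<\theta\le1/(4\sqrt w)$. There is a model on $w$ variables, with all partial correlations $\pm\theta$ and satisfying Assumption 2 with $K=3$, that has the following property. If it forms a component of the true model, all its edges have class $k$, and $\lambda_k>0$, then for an absolute constant $C$,

$$\Pr(\mathcal S)\le C\,\frac{1+n\min(\theta^2,\theta/w)}{\lambda_k}.$$

(c) If $d<n\le D$ and $p>n$, then $\Pr(\mathcal S)=0$.

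(d) There is a sequence of models satisfying Assumptions 1–4 except decomposability, for which the right side of (3) tends to zero and yet $\Pr(\mathcal S)\to0$.

## 4. Sample Size, Temperature and Prior Structure

Throughout this section $K$ is fixed and $n\to\infty$.

### 4.1. Sample size

**Corollary 1.** Fix $\delta>0$. Suppose that Assumptions 1 and 2 hold, that $\lambda_k\to\infty$, and that $(2+\delta)\log N_k\le\lambda_k\le\delta^{-1}\log(np)$ for $k=1,2$. Put $\theta=\min_k\theta_k$. There are $c_0,C>0$, depending only on $K$ and $\delta$, such that $\Pr(\mathcal S)\to1$ whenever $d\le D\le c_0n$ and

$$n\ge C\Big(\frac1{\theta^2}+\frac w\theta\Big)\log(np).\tag{4}$$

For prices of order $\log(np)$, Theorem 2(b) shows that (4) is optimal for the criterion up to a constant factor. For EBIC we can take $w\le d+1\le K^2\theta^{-2}+1$. Hence order $\theta^{-3}\log(np)$ observations always suffice under the conditions of Corollary 1, and cliques of size of order $\theta^{-2}$ require that many. On forests, order $\theta^{-2}\log(np)$ suffices.

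### 4.2. Choice of a single temperature

**Corollary 2.** Let $T_1=T_2=T>0$ be fixed. Let $p=n^{\kappa+o(1)}$ with $0<\kappa<1$, let $N_1=p^{a+o(1)}$ with $0<a\le2$, and take $D=p-1$, so that all graphs compete. Suppose that $G_0$ is decomposable, Assumption 2 holds, and the nonzero partial correlations stay bounded away from zero. Then $\Pr(\mathcal S)\to1$ if

$$4-\frac1\kappa<\frac1T<\frac1\kappa-2a.\tag{5}$$

If either inequality is strictly reversed and $G_0$ is a disjoint union of complete graphs of bounded size, then $\Pr(\mathcal S)\to0$.

A temperature that works for all these models therefore exists when $\kappa<1/(2+a)$, and none exists when $\kappa>1/(2+a)$. The obstacle is the identity $\lambda_1+\lambda_2=2\log n$, which a second temperature removes.

For comparison, Assumption 4′ of [19] requires $1/T<1/\kappa-4$, which is the most restrictive case $a=2$ of (5). Here we read their parameter $\gamma$ as $1/T$, and their positivity condition on the signal as a fixed lower bound.

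### 4.3. Gain from the prior structure

**Corollary 3.** Suppose that Assumptions 1–3 hold with $c_0$ small enough and that $|\tilde E|\to\infty$. Take $\lambda_1=3\log|\tilde E|$ and $\lambda_2=6\log p$. There is $C=C(K)$ such that $\Pr(\mathcal S)\to1$ whenever

$$n\psi_1\ge C\log|\tilde E|\quad\text{and}\quad n\psi_2\ge C\log p.$$

To assess these conditions, take any $M\ge2$ pairs of vertices and consider the $M$ models with unit variances and a single correlation $\theta\le1/2$ on one of these pairs. Each sample distribution has Kullback–Leibler divergence at most $n\theta^2$ from the independence model. By Fano's inequality, used as in Wang et al. [18], every procedure errs on one of them with probability at least $1-(n\theta^2+\log2)/\log M$.

Thus, when $w\theta_k=O(1)$ and at least $p$ pairs lie outside $\tilde E$, both conditions of Corollary 3 are of optimal order among all procedures. A procedure that ignores the prior needs $n\theta^2$ of order $\log p$ for every edge. For example, let $d$ and $w$ be bounded, $|\tilde E|=n$ and $\log p\asymp\sqrt n$. The prior then lowers the recoverable strength of its edges from order $n^{-1/4}$ to order $(\log n/n)^{1/2}$.

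## 5. Conclusion

For decomposable true graphs satisfying the eigenvalue condition, we have found the worst-case price threshold of SBIC with its exact constant, and its signal requirement up to a constant factor. The converse statements concern specific families of models, so an individual model may need less. We have not optimized $c_0$, and we do not claim that the second part of Assumption 3 is necessary. Whether the two-step model pool of [19] contains the true graph is a separate question.

## Appendix A. Proof of Theorem 1

We condition on the sufficient statistic of the true model, so that its parameters never have to be counted. Such conditioning is classical and is also used to construct e-values [7]. Taking a fractional power of the likelihood ratio and summing over models follows Barron and Cover [2].

Write $\mathrm{LR}(E)=2\{l_n(E)-l_n(E_0)\}$. These statistics are scale invariant, so we assume that $\Sigma_0$ has unit diagonal. Then $\Omega_0\preceq KI$ and $(\Omega_0)_{ii}\ge1$, so $|(\Omega_0)_e|\ge\theta_k$ on true edges $e$ of class $k$. Put

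$$\alpha=1-\epsilon/4,\qquad L=4/\epsilon,\qquad \Lambda=8K,\qquad \nu=n-w.$$

All constants depend only on $K$ and $\epsilon$. The constant $c_0$ is chosen last, as small as the steps below require.

### A.1. A conditional likelihood ratio inequality

Number the vertices so that the earlier neighbors $\mathrm{pa}(v)$ of each $v$ form a complete set. Then $|\mathrm{pa}(v)|\le w-1$, and the model $\mathcal P(E_0)$ coincides with the recursive regression model [10]

$$X_v=X_{\mathrm{pa}(v)}\beta_v+\sigma_vg_v.$$

Here $X_v\in\mathbb R^n$ is the $v$th data column and the $g_v$ are independent standard normal vectors. Write the least squares fit as $X_v=X_{\mathrm{pa}(v)}\hat\beta_v+\sqrt n\,\hat\sigma_v\zeta_v$ with $\|\zeta_v\|=1$.

Pad the coefficient vectors with zeros, and set $u_v=(e_v-\beta_v)/\sigma_v$ and $\hat u_v=(e_v-\hat\beta_v)/\hat\sigma_v$. Then $\Omega_0=\sum_vu_vu_v^T$, and the maximum likelihood estimator in $\mathcal P(E_0)$ is $\hat\Omega=\sum_v\hat u_v\hat u_v^T$. Its inverse $\hat\Sigma$ agrees with $S$ on $E_0$ and on the diagonal.

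Let $\mathcal F$ be generated by all the pairs $(\hat\beta_v,\hat\sigma_v)$, and write $\mathbb E_{\mathcal F}$ for conditional expectation. Define the convex function

$$F(\Omega)=\tfrac2n\{l_n(\hat\Omega)-l_n(\Omega)\}.$$

**Lemma 1.** Every $\mathcal F$-measurable positive definite $\Omega$ satisfies $\mathbb E_{\mathcal F}\,e^{-\nu F(\Omega)/2}\le1$.

*Proof.* Given $X_1,\dots,X_{v-1}$, the vector $\zeta_v$ is uniform on the unit sphere orthogonal to the columns of $X_{\mathrm{pa}(v)}$, and is independent of $(\hat\beta_v,\hat\sigma_v)$. The law of that pair depends on the past only through the submatrix $S_{\mathrm{pa}(v)}$. Because the parent sets are complete, induction shows that this submatrix is a function of the earlier pairs. We may therefore generate all the pairs first. So $\zeta_v$ is still uniform given $\mathcal F$ and $\zeta_1,\dots,\zeta_{v-1}$, in a space of dimension $N\ge\nu+1$.

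A coordinate $Z$ of such a vector has density proportional to $(1-z^2)^{(N-3)/2}$. We claim that for $x\ge0$,

$$g(x):=\log\mathbb Ee^{xZ}\le\max_{0\le r<1}\Big\{xr+\frac\nu2\log(1-r^2)\Big\}.\tag{6}$$

This is a Bessel ratio bound of the type given by Amos [1]. To prove it, integrate by parts to get $x\,\mathbb E[(1-Z^2)e^{xZ}]=(N-1)\mathbb E[Ze^{xZ}]$. Jensen's inequality then gives $x(1-g'(x)^2)\ge\nu g'(x)$. Thus $g'(x)$ is at most the root in $[0,1)$ of $x(1-r^2)=\nu r$, which is the derivative of the right side of (6). Both sides vanish at zero, proving the claim.

Let $\hat U$ have columns $\hat u_v$. Write $\Omega=\hat UQQ^T\hat U^T$, with $Q$ upper triangular and $q_v=Q_{vv}>0$. The data matrix maps $\hat u_v$ to $\sqrt n\,\zeta_v$, so

$$F(\Omega)=\sum_v\big\{\|q_v\zeta_v+y_v\|^2-1-\log q_v^2\big\},\qquad y_v=\sum_{j<v}Q_{jv}\zeta_j.$$

Call the $v$th summand $F_v$. By (6), the expectation of $e^{-\nu F_v/2}$ given $\mathcal F$ and the earlier $\zeta_j$ is at most

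$$\max_{0\le r<1}\exp\Big[-\frac\nu2\big\{(\|y_v\|-q_vr)^2+z-1-\log z\big\}\Big]\le1,\qquad z=q_v^2(1-r^2).$$

Integrating out $\zeta_p,\dots,\zeta_1$ in turn completes the proof. ∎

### A.2. Two events of high probability

Let $\mathcal G\in\mathcal F$ be the event that $\max_iS_{ii}\le2$, that $\hat\Omega\preceq\Lambda I$, and that $|\hat\Omega_e|\ge\theta_k/2$ on every true edge of class $k$, for $k=1,2$. Let $\mathcal R$ be the event that $x^TSx\ge\|x\|^2/(2K)$ for all $x$ with at most $r_0=n/(200\log(np))$ nonzero entries.

**Lemma 2.** $\Pr(\mathcal G^c\cup\mathcal R^c)\le Ce^{-cn/w}+C\sum_ks_ke^{-cn\psi_k}$.

*Proof.* The least singular value of an $n\times r$ standard normal matrix is below $\sqrt n-\sqrt r-t$ with probability at most $e^{-t^2/2}$ [4]. Taking $t=\sqrt n/5$ and a union over supports gives $\Pr(\mathcal R^c)\le e^{-cn}$.

Write $\hat u_v=\sqrt{\rho_v}(u_v+\xi_v)$, where $\rho_v=\sigma_v^2/\hat\sigma_v^2$. Then $n/\rho_v\sim\chi^2_{n-|\mathrm{pa}(v)|}$. Given $\rho_v$ and the earlier columns, $\xi_v$ is centered normal on the coordinates $\mathrm{pa}(v)$, with covariance $(nS_{\mathrm{pa}(v)})^{-1}$.

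Redefine $\xi_v$ as zero unless $\rho_v\le2$ and $S_{\mathrm{pa}(v)}\succeq I/(2K)$. Its conditional covariance then satisfies $V_v\preceq(2K/n)I_{\mathrm{pa}(v)}$, where $I_{\mathrm{pa}(v)}$ is the coordinate projection. By chi-square tail bounds, outside an event of probability $Ce^{-cn}$ the event $\mathcal R$ holds, all $S_{ii}\le2$ and all $\rho_v\le2$. In that case no $\xi_v$ has been changed. The inequalities for $\hat\Omega$ below are asserted outside this exceptional event.

*The largest eigenvalue.* We have $\hat\Omega\preceq4(\Omega_0+\sum_v\xi_v\xi_v^T)$. For $t=n/(8Kw)$ we have $2t\operatorname{tr}V_v\le1/2$, so conditionally

$$\mathbb Ee^{t\xi_v\xi_v^T}-I\preceq t\,\mathbb E\big[e^{t\|\xi_v\|^2}\xi_v\xi_v^T\big]=\frac{tV_v(I-2tV_v)^{-1}}{\det(I-2tV_v)^{1/2}}\preceq\frac{6Kt}nI_{\mathrm{pa}(v)}.$$

For a fixed symmetric $W$ and a random symmetric $Y$, one has $\mathbb E\operatorname{tr}e^{W+Y}\le\operatorname{tr}e^{W+\log\mathbb Ee^Y}$ (Tropp [17, Corollary 3.3]). Apply this successively, using $\log Z\preceq Z-I$ and $\sum_vI_{\mathrm{pa}(v)}\preceq dI$. We obtain

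$$\mathbb E\operatorname{tr}\exp\Big(t\sum_v\xi_v\xi_v^T\Big)\le pe^{6Ktd/n}\le pe^{t/2}.$$

Hence $\sum_v\xi_v\xi_v^T\preceq I$, and so $\hat\Omega\preceq\Lambda I$, except with probability $pe^{-t/2}\le e^{-cn/w}$.

*The entries.* Fix a true edge $ij$ of class $k$. We may assume that $n\theta_k/w$ exceeds a large constant, since otherwise the lemma is trivial. At most $w-1$ vertices $v$ have $\{i,j\}\subseteq\mathrm{pa}(v)\cup\{v\}$. Summing over these,

$$|\hat\Omega_{ij}-(\Omega_0)_{ij}|\le2\sum|u_{vi}u_{vj}|\,|\rho_v^{-1}-1|+\Big|\sum\rho_v(u_{vi}\xi_{vj}+u_{vj}\xi_{vi})\Big|+\sum(\xi_{vi}^2+\xi_{vj}^2).$$

We treat the three terms in order.

- We have $\sum|u_{vi}u_{vj}|\le K$ and $\mathbb Ee^{t|\rho_v^{-1}-1|}\le2e^{tw/n+2t^2/n}$ for $0\le t\le n/4$. By Jensen's inequality, the first term divided by $2K$ obeys the same moment bound.
- The second sum is a martingale with conditionally normal increments. Their variances have deterministic bounds totaling at most $16K^2/n$.
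- The moment generating function of the third term at $n/(8K)$ is at most $2^w$.

By Chernoff's bound, each term exceeds $\theta_k/6$ with probability at most $2e^{-cn\theta_k^2}$. A union over the true edges finishes the proof. ∎

### A.3. The cost of deleting edges

Let $A$ be a set of non-edges of $G_0$ with maximum degree at most $D$, and let $B\subseteq E_0$. Call $(A,B)$ *admissible* if $B=\emptyset$, or if $B$ lies in a single class $k$ and $|A\setminus\tilde E|\le L|B|$. Put $E_{A,B}=(E_0\setminus B)\cup A$, and read $\psi_k|B|$ as zero when $B=\emptyset$.

For positive definite $\Omega$, let $\Delta=\Omega-\hat\Omega$, and let $\mu_i>-1$ be the eigenvalues of $M=\hat\Omega^{-1/2}\Delta\hat\Omega^{-1/2}$. Define

$$H(\Omega)=\sum_i\log(1+\mu_i^2).$$

**Lemma 3.** There is $c_1>0$ such that on $\mathcal G$, for every admissible $(A,B)$ and every $\mathcal F$-measurable $\Omega\in\mathcal P(E_{A,B})$,

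$$\mathbb E_{\mathcal F}\big[1_{\mathcal R}\,e^{-\alpha\nu F(\Omega)/2}\big]\le\exp\{-c_1n(H(\Omega)+\psi_k|B|)\}.$$

*Proof.* Let $\Omega_\alpha=\hat\Omega+\alpha\Delta$. For some $c_2>0$,

$$\alpha F(\Omega)-F(\Omega_\alpha)=\sum_i\{\log(1+\alpha\mu_i)-\alpha\log(1+\mu_i)\}\ge c_2H(\Omega).\tag{7}$$

Indeed, the ratio of a summand to $\log(1+\mu^2)$ is continuous and positive for $\mu\ne0$, and has positive (possibly infinite) limits at $-1$, $0$ and $\infty$. If $B=\emptyset$, the result follows by applying Lemma 1 to $\Omega_\alpha$.

Otherwise write $\theta=\theta_k$ and $\psi=\psi_k$. We will construct a matrix with a still higher likelihood. Let $b_v\le w$ count the edges of $B$ whose later endpoint is $v$. Let $J$ consist of the vertices with $b_v\ge1$ that meet at most $4Lw$ edges of $A\setminus\tilde E$. At most $|B|/(2w)$ vertices meet more such edges, so $\sum_{v\in J}b_v\ge|B|/2$.

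Each $v\in J$ meets at most $(4L+1)w$ edges of $A$. By Assumption 3, the $v$th column $\delta_v$ of $\Delta$ therefore has at most $r_0$ nonzero entries. Also $\|\delta_v\|^2\ge b_v\theta^2/4$, since $\Delta=-\hat\Omega$ on $B$.

For a small constant $\gamma>0$, let $\Gamma$ be the diagonal matrix with $\Gamma_v=\gamma\psi b_v/\|\delta_v\|^2$ for $v\in J$ and $\Gamma_v=0$ otherwise. Then $\Gamma_v\le4\gamma\psi/\theta^2\le4\gamma$, and on $\mathcal R$,

$$\operatorname{tr}(S\Delta\Gamma\Delta)=\sum_{v\in J}\Gamma_v\,\delta_v^TS\delta_v\ge\frac{\gamma\psi|B|}{4K}.\tag{8}$$

We next show that $\Delta\Gamma\Delta$ can be subtracted from $\Omega_\alpha$ at little cost in determinant. Since $\psi\le\theta/w$, each column of $Y=\Gamma^{1/2}\Delta\Gamma^{1/2}$ has squared norm at most

$$(4\gamma\psi/\theta^2)\,\gamma\psi w\le4\gamma^2/w.$$

Write $Y=Y_1+Y_1^T$ with $Y_1$ lower triangular. Rows of $Y_1$ outside $J$ vanish. A row $v\in J$ is supported on $v$, its parents and its neighbors in $A$, so it has at most $(4L+2)w$ nonzero entries. The Cauchy–Schwarz inequality in each row gives $\|Y_1x\|^2\le4(4L+2)\gamma^2\|x\|^2$. Thus $\|Y\|\le C\gamma$ in operator norm.

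Put $\Xi=\Gamma^{1/2}\hat\Omega^{1/2}$, so that $\|\Xi\|^2\le4\gamma\Lambda$ and $Y=\Xi M\Xi^T$. Consider

$$Z=\Gamma^{1/2}\Delta\Omega_\alpha^{-1}\Delta\Gamma^{1/2}=\Xi M^2(I+\alpha M)^{-1}\Xi^T.$$

For $\mu>-1$ we have

$$\frac{\mu^2}{1+\alpha\mu}\le\frac1\alpha\Big(\mu+\frac1{1-\alpha}\Big)\qquad\text{and}\qquad\frac{\mu^2}{1+\alpha\mu}\le\frac{\mu^2}{1-\alpha}.$$

The first inequality gives $0\preceq Z\preceq C\gamma I$. The second bounds the $i$th largest eigenvalue of $Z$ by $C\gamma$ times the $i$th largest of the $\mu_j^2$. Consequently $\operatorname{tr}Z\le C\gamma\sum_i\min(1,\mu_i^2)\le C'\gamma H(\Omega)$.

Choose $\gamma$ so that $Z\preceq I/2$ and $2\operatorname{tr}Z\le c_2H(\Omega)/2$. Then $\Omega'=\Omega_\alpha-\Delta\Gamma\Delta$ is positive definite and $\mathcal F$-measurable, and

$$\log\det\Omega_\alpha-\log\det\Omega'=-\log\det(I-Z)\le c_2H(\Omega)/2.$$

Together with (7) and (8), this yields on $\mathcal R$

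$$\alpha F(\Omega)\ge F(\Omega')+\frac{c_2}2H(\Omega)+\frac{\gamma\psi|B|}{4K}.$$

Apply Lemma 1 to $\Omega'$ and use $\nu\ge n/2$. ∎

### A.4. A volume bound

Fix $A$ as above with $m=|A|\ge1$, and write $\Omega_A\in\mathbb R^m$ for the entries of $\Omega$ on $A$. Put $\eta=1/(np^2)$. A *grid matrix* is a member of $\mathcal P(E_0\cup A)$ whose entries on $E_0$ and on the diagonal lie in $\eta\mathbb Z$. Let $\mathcal V(h)$ be the Lebesgue measure of the open set

$$\{\Omega_A:\ \Omega\text{ is a grid matrix and }H(\Omega)<h\}.$$

**Lemma 4.** On $\mathcal G$, we have $\mathcal V(h)\le(Ch/m)^{m/2}$ for $0<h\le1$, and $\mathcal V(h)\le C^me^{Cc_0nh}$ for $h\ge1$.

*Proof.* If $H(\Omega)<h\le1$, then $\sum_i\mu_i^2\le e^h-1\le2h$. Since $\hat\Omega_A=0$, the vector $\Omega_A$ lies in a Euclidean ball of radius $\Lambda\sqrt h$. This gives the first bound.

Now let $h\ge1$ and $H(\Omega)<h$. Eigenvalue interlacing and the inequality $1+\mu\le2\sqrt{1+\mu^2}$ give, for every vertex set $J$,

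$$\det\Omega_{JJ}\le(2\Lambda)^{|J|}e^{h/2}\le(2\Lambda)^{|J|}2^h.\tag{9}$$

Run Cholesky elimination on $\Omega$, always pivoting on the largest diagonal entry of the current Schur complement. Stop when no diagonal entry exceeds $4\Lambda$. Record each pivot vertex $j_i$ and the integer $z_i\ge1$ for which the pivot value lies in $(2\Lambda2^{z_i},4\Lambda2^{z_i}]$. The product of the pivot values is a principal minor, so (9) gives $\sum_iz_i\le h$. There are therefore at most $(2p)^h$ possible records.

Fix a record. Reveal the columns $j_1,j_2,\dots$ of $\Omega$ in order, and then the remaining entries on $A$. After the pivots in a set $J$, the Schur complement is the remaining block of $\Omega-\Omega_{\cdot J}\Omega_{JJ}^{-1}\Omega_{J\cdot}$. The subtracted matrix depends only on revealed entries. The Schur complement is positive definite, so its entries are bounded in absolute value by its largest diagonal entry.

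It follows that each new entry of column $j_i$ lies in an interval of length $8\Lambda2^{z_i}$ determined by the earlier columns. Likewise, each entry on $A$ left at the end lies in such an interval of length $8\Lambda$. A column has at most $D$ entries on $A$ and at most $d+1$ grid entries, and its other entries are zero.

Apply Fubini's theorem, with counting measure for the grid entries. The record contributes volume at most

$$(8\Lambda)^m\prod_i2^{z_iD}\big(9\Lambda2^{z_i}/\eta\big)^{d+1}\le(8\Lambda)^m\exp\big[Ch\{D+(d+1)\log(np)\}\big].$$

Sum over the records and use Assumption 3. ∎

### A.5. An exponential inequality for the maximized likelihood

**Proposition 1.** Let $\tau=\alpha\nu/n$. On $\mathcal G$, every admissible $(A,B)$ with $|A|=m$ satisfies

$$\mathbb E_{\mathcal F}\big[1_{\mathcal R}\,e^{\tau\,\mathrm{LR}(E_{A,B})/2}\big]\le C(Cm)^me^{-c_1n\psi_k|B|},$$

where $0^0=1$.

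*Proof.* Write $E=E_{A,B}$. We first check that $F$ attains its minimum on $\mathcal P(E)$. If $Z\succeq0$ is supported on $E$ and the diagonal and $\operatorname{tr}(SZ)=0$, then the data matrix annihilates every column of $Z$. These columns have at most $D+d+1\le n$ nonzero entries. Almost surely any $n$ or fewer data columns are linearly independent, and then $Z=0$. Hence $F$ has compact sublevel sets on $\mathcal P(E)$. Denote its minimizer by $\Omega^*$ and its minimum by $F^*=-\mathrm{LR}(E)/n$.

For $t\in\mathbb R^m$, define the finite convex function

$$f(t)=\inf\{F(\Omega):\Omega\in\mathcal P(E),\ \Omega_A=t\}.$$

We bound $\int e^{-\alpha\nu f(t)/2}dt$ from above and from below.

*Upper bound.* Given $\Omega\in\mathcal P(E)$, round its entries on $E\cap E_0$ to the grid. Then raise each diagonal entry to a grid point by an amount in $[(p-1)\eta,p\eta]$. By diagonal dominance the change $Z$ satisfies $0\preceq Z\preceq2p\eta I$, so $F$ increases by at most $\operatorname{tr}(SZ)\le4/n$.

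Next, write

$$F(\Omega)=\operatorname{tr}\{(S-\hat\Sigma)\Delta\}+\sum_i\{\mu_i-\log(1+\mu_i)\}.$$

The first term depends on $\Omega$ only through $\Omega_A$, and the second is $\mathcal F$-measurable. Fix an enumeration of the possible grid entries. Among grid matrices in $\mathcal P(E)$ with $\Omega_A=t$, let $\Omega^t$ be the first whose second term is within $1/n$ of the infimum. This choice is jointly measurable in $t$ and $\mathcal F$, and $F(\Omega^t)\le f(t)+5/n$. Lemma 3 gives

$$\mathbb E_{\mathcal F}\big[1_{\mathcal R}e^{-\alpha\nu f(t)/2}\big]\le e^{5/2}e^{-c_1n\psi_k|B|}e^{-c_1nH(\Omega^t)}.\tag{10}$$

This proves the proposition for $m=0$. For $m\ge1$ and small $c_0$, Lemma 4 gives

$$\int e^{-c_1nH(\Omega^t)}dt\le\int_0^\infty c_1ne^{-c_1nh}\mathcal V(h)\,dh\le(C/n)^{m/2}+2C^me^{-c_1n/2}\le(C'm/n)^{m/2}.\tag{11}$$

The last step uses $e^{-x}\le(m/x)^{m/2}$ for $x>0$.

*Lower bound.* For $ij\in A$, let $x=e_i\pm e_j$. The likelihood equations give $q:=x^T(\Omega^*)^{-1}x=x^TSx\le8$. For $s\ge0$,

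$$F(\Omega^*+sxx^T)-F^*=sq-\log(1+sq)\le32s^2.$$

This perturbation moves only the $ij$ coordinate of $\Omega^*_A$, by $\pm s$. Take $s^2=m/n$. By convexity, $f\le F^*+32m/n$ on the $\ell_1$ ball of radius $s$ about $\Omega_A^*$. That ball has volume $(2s)^m/m!\ge(nm)^{-m/2}$. Therefore

$$e^{-\alpha\nu F^*/2}\le e^{16m}(nm)^{m/2}\int e^{-\alpha\nu f(t)/2}dt.$$

Multiply by $1_{\mathcal R}$, take conditional expectations, and apply (10) and (11). ∎

### A.6. Summation over the competitors

Put

$$x=\sum_kN_ke^{-(1-\epsilon)\lambda_k/2},\qquad y=\sum_ks_ke^{-c_1n\psi_k/2}.$$

We may assume that both are below a small constant, since otherwise (3) is trivial. In particular, every non-edge has a positive price.

Suppose that $\mathcal G$ holds and that some $E\ne E_0$ in $\mathcal M_D$ scores at least as well as $E_0$. With $A=E\setminus E_0$ and $B'=E_0\setminus E$, this means $\mathrm{LR}(E)\ge\lambda(A)-\lambda(B')$.

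*Case 1: $\lambda(B')\le\epsilon\lambda(A)/2$.* If $A$ were empty, we would have $\mathrm{LR}(E)\ge0$ with $E\subsetneq E_0$. This is impossible, because the unique maximizer $\hat\Omega$ has no zero on $E_0$. So $A\ne\emptyset$, and we set $B=\emptyset$.

*Case 2: $\lambda(B')>\epsilon\lambda(A)/2$.* Choose a class $k$ whose part $B$ of $B'$ satisfies $\lambda_k|B|\ge\lambda(B')/2$. Then $0<\lambda_k\le\lambda_2$ and $\lambda_2|A\setminus\tilde E|\le\lambda(A)\le L\lambda_k|B|$. Hence $|A\setminus\tilde E|\le L|B|$.

In both cases $E\subseteq E_{A,B}$, so we have an admissible pair $(A,B)\ne(\emptyset,\emptyset)$ with

$$\mathrm{LR}(E_{A,B})\ge(1-\epsilon/2)\lambda(A)-2\lambda(B).\tag{12}$$

For small $c_0$ we have $1-\epsilon/2\le\tau\le1$ and $\lambda_k\le c_1n\psi_k/2$. By Proposition 1 and Markov's inequality, a given pair with $|A|=m$ satisfies (12) on $\mathcal G\cap\mathcal R$ with probability at most

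$$C(Cm)^me^{-(1-\epsilon)\lambda(A)/2}e^{-c_1n\psi_k|B|/2}.$$

The first exponential sums to at most $x^m/m!$ over the sets $A$ of size $m$. The second sums to at most $y^b$ over the sets $B$ of size $b$. Since $m^m\le e^mm!$,

$$\Pr(\mathcal S^c\cap\mathcal G\cap\mathcal R)\le C\sum_{(m,b)\ne(0,0)}(Cex)^my^b\le C'(x+y).$$

Lemma 2 now gives (3). ∎

## Appendix B. Proof of Theorem 2

**(a)** Adding an edge $ij$ between two components preserves decomposability. The clique factorization gives $\mathrm{LR}=-n\log(1-r_{ij}^2)$, where $r_{ij}=S_{ij}/\sqrt{S_{ii}S_{jj}}$ and $1-r_{ij}^2\sim\mathrm{Beta}(\frac{n-1}2,\frac12)$. The density of this statistic at $g>0$ is

$$\frac{e^{-g(n-1)/(2n)}(1-e^{-g/n})^{-1/2}}{n\,\mathrm B(\frac{n-1}2,\frac12)}\ge c\,g^{-1/2}e^{-g/2}.$$

So the expected number of the $N'$ statistics exceeding $(2-\delta)\log N'$ is at least $c(N')^{\delta/2}/\sqrt{\log N'}$, which tends to infinity.

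The statistics are pairwise independent. Indeed, of any two, the first involves a component that the second does not. Conditionally on all other components, its law is unchanged by rotation invariance. Chebyshev's inequality shows that, with probability tending to one, some added edge lowers the criterion.

**(b)** Let $W$ be the symmetric Sylvester–Hadamard matrix of order $w$ with its diagonal set to zero. Change its sign if necessary so that at least half of its off-diagonal entries equal $-1$. Take the precision matrix $I+\theta W$. Since $\|W\|\le\sqrt w+1$, its eigenvalues lie in $[1/2,3/2]$, so $K=3$ works.

The likelihood factorizes over components, so we work within this block and call its precision matrix $\Omega_0$. Bartlett's decomposition and Jensen's inequality give

$$\mathbb E\,2\{l_n(E_0)-l_n(\Omega_0)\}=n\sum_{i=0}^{w-1}\mathbb E\log\frac n{\chi^2_{n-i}}\le n\sum_{i=0}^{w-1}\log\frac n{n-i-2}\le Cw^2.$$

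Each of the positive definite matrices $\Omega_1=\Omega_0+\theta\mathbf 1\mathbf 1^T$ and $\Omega_2=I$ removes at least $w^2/8$ edges. Moreover,

$$\mathbb E\,2\{l_n(\Omega_0)-l_n(\Omega_1)\}\le n\theta\,\mathbf 1^T\Sigma_0\mathbf 1\le2n\theta w,$$

$$\mathbb E\,2\{l_n(\Omega_0)-l_n(\Omega_2)\}=n(\operatorname{tr}\Sigma_0-w-\log\det\Sigma_0)\le Cn\theta^2w^2.$$

For the support $E$ of one of these two matrices, the nonnegative variable $-\mathrm{LR}(E)$ thus has mean at most $Cw^2\{1+n\min(\theta^2,\theta/w)\}$. On $\mathcal S$ it exceeds $\lambda_kw^2/8$. Markov's inequality gives the claim.

**(c)** On any $n+1$ vertices, $S$ has a null vector $x\ne0$, and $l_n(I+txx^T)\to\infty$ as $t\to\infty$. The clique on these vertices belongs to $\mathcal M_D$, differs from $E_0$, and has score $-\infty$.

**(d)** Take $p=\lceil n^{3/4}\rceil$, $d=p-2$, $D=p-1$, $\tilde E=\emptyset$ and $\lambda_1=\lambda_2=n^{1/8}$. Let the first two variables have marginal precision matrix with unit diagonal and off-diagonal entry $-1/2$. For $v\ge3$, put $X_v=(X_1+X_2)/\sqrt{2d}+g_v$ with independent standard normal noise.

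Then $(\Omega_0)_{12}=-1/2+d/(2d)=0$, so $G_0$ is the complete bipartite graph $K_{2,d}$. For large $n$ we may take $w=2$ and $K=5$, and $\psi_2=\theta_2^2=1/(3d)$. All assumptions except decomposability hold, and the right side of (3) tends to zero.

The graph $E_1=E_0\cup\{12\}$ is decomposable, so its maximum likelihood estimator $\check\Omega$ is given by the formula in A.1. Let $z=-1/2+O_P(n^{-1/2})$ be the off-diagonal entry of $S_{\{1,2\}}^{-1}$. Then

$$\check\Omega_{12}=z+\sum_{v\ge3}\hat u_{v1}\hat u_{v2}.$$

Given $X_1$ and $X_2$, the summands are independent, with mean $\frac n{n-4}(\frac1{2d}+\frac zn)$ and variance $O_P(1/(dn))$. Hence $\check\Omega_{12}=-d/(2n)+O_P(n^{-1/2})$. The same calculation shows that $\check\Omega_{11}$ and $\check\Omega_{22}$ tend to $3/2$ in probability.

For $\Omega\in\mathcal P(E_0)$, the likelihood equations show that $l_n(\check\Omega)-l_n(\Omega)$ equals $n\,\mathrm{KL}\{N(0,\check\Omega^{-1})\,\|\,N(0,\Omega^{-1})\}$. Since $\Omega_{12}=0$, this divergence is at least $-\frac12\log\{1-\check\Omega_{12}^2/(\check\Omega_{11}\check\Omega_{22})\}$, by Jog and Loh [9, Theorem 1 and Lemma 1]. Thus $\mathrm{LR}(E_1)\ge c\sqrt n>\lambda_2$ with probability tending to one. ∎

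## Appendix C. Proofs of the Corollaries

*Corollary 1.* In the scaling of Appendix A, every row of $\Omega_0$ has norm at most $K$, so $d\theta^2\le K^2$. For large $C$, condition (4) therefore implies Assumptions 3 and 4. Choose $\epsilon$ with $(1-\epsilon)(2+\delta)>2$. Since $s_k\le p^2$, every term of (3) tends to zero.

*Corollary 2.* With $w=p$, Assumptions 3 and 4 hold for large $n$, and $n\psi_k\ge n^{1-\kappa+o(1)}$. The prices are

$$\lambda_1=(1/\kappa-1/T+o(1))\log p,\qquad\lambda_2=(1/\kappa+1/T+o(1))\log p.$$

Under (5), the bound (3) tends to zero for small $\epsilon$, because $N_2\le p^2$.

For a disjoint union of bounded cliques, every non-edge joins two components, and boundedly many join the same two. If the right inequality of (5) is reversed, apply Theorem 2(a) to class 1 with $N'=p^{a+o(1)}$. If the left one is reversed, both prices are eventually below $(4-\delta)\log p$ for some $\delta>0$. Apply Theorem 2(a) to the class with more non-edges, with $N'=p^{2+o(1)}$.

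*Corollary 3.* Apply Theorem 1 with $\epsilon=1/4$, using $N_1,s_1\le|\tilde E|\le p^2$ and $N_2,s_2\le p^2$. ∎
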